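\documentclass[a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Mn}{\operatorname M_n(\R)}
\newcommand{\Imax}{\mathcal I^b_{\max}}
\DeclareMathOperator{\sign}{sign}

\title{Short convergence proofs for two piecewise linear solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $z$ solve the absolute value equation $z-A|z|=b$. Radons and Rump list four
conditions on $A$ under which $z_i$ should have the sign of $b_i$ wherever $|b_i|$
is maximal, and deduce the correctness of two solvers. We give one short proof of
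these results for the first three conditions, and for the fourth in dimension two.
Under the fourth condition all three assertions are false in every higher
dimension. Our proof restores them once the norm bound $1$ in that condition is
lowered to $3/5$, which is the best constant for the sign statement.
\end{abstract}

\section{Introduction}

Given a real $n\times n$ matrix $A$ and a vector $b\in\R^n$, the \emph{absolute
value equation} (AVE) asks for $z\in\R^n$ with
\begin{align}\label{ave}
z-A|z|=b\,.
\end{align}
It goes back to Rohn's work on interval equations \cite{Roh89} and is equivalent
to the linear complementarity problem \cite{MM06}; see \cite{HMH24} for a survey.

Once the signs of $z$ are known, \eqref{ave} is a linear system. Two solvers that
search for these signs are the signed Gaussian elimination \cite{Rad16} and the
full step Newton method \cite{BC08,GBRS15}. Building on \cite{GBRS15,Rad16},
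Radons and Rump \cite{RR20} study both under each of the following conditions.
\begin{itemize}
\item[(1)] $\|A\|_\infty<\frac12$.
\item[(2)] $\|A\|_\infty\le\frac12$ and $A$ is irreducible.
\item[(3)] $\|A\|_\infty\le\frac23$ and $A$ is strictly diagonally dominant.
\item[(4)] $\|A\|_\infty<1$, $n\ge2$, and $|A|$ is symmetric and tridiagonal.
\end{itemize}
Their unifying theorem \cite[Thm.~3.1]{RR20} asserts that $\sign(z_i)=\sign(b_i)$
whenever $|b_i|=\|b\|_\infty$. From it they derive that the elimination is correct
and that the Newton method reaches the solution within $n+1$ steps
\cite[Thms.~4.1, 5.1]{RR20}.

These theorems cannot be proved as stated: \emph{under condition \textup{(4)} all
three are false for every $n\ge3$}. We prove all their remaining cases, together
with a corrected form of the tridiagonal case.

The earlier proofs for (1) and (2) show that $(I-AS)^{-1}$ is strictly diagonally
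dominant for every diagonal sign matrix $S$. For (2) this requires control of the
cancellations in a Neumann series, obtained in \cite{Rad16} by following the entry
patterns of matrix powers and in \cite{RR20} from Wielandt's theorem. Condition (3)
is handled in \cite{Rad16} by a separate induction. The solvers then need an
invariance argument for each condition.

We ask for diagonal dominance of a single \emph{nonnegative} matrix $(I-M)^{-1}$,
where $M\ge|A|$. Nothing cancels in its Neumann series, so each of (1)--(3) is
checked in a line or two. An elimination step merely deletes a row and a column of
this matrix, so one invariance argument serves all conditions.

The passage from $(I-M)^{-1}$ to the sign of $z_i$ is not a new device. It is the
estimate behind the Hansen--Bliek--Rohn enclosure for interval systems
\cite{Han92,Roh93,Neu99}, and Hlad\'ik \cite{Hla18} has used enclosures to
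determine the signs of solutions of AVEs. We prove the few lines of it that we need.
The use of diagonally dominant inverses, and the recursive scheme of the proofs for
the two solvers, come from \cite{GBRS15,Rad16,RR20}.

\emph{Content and structure:} Section~\ref{sec:prelim} fixes the notation and
defines the class of matrices we work with. The sign theorem is proved in
Section~\ref{sec:unify} and applied to the solvers in Sections~\ref{sec:sge}
and~\ref{sec:fn}. Section~\ref{sec:limits} contains the counterexamples for
condition~(4).

\section{Preliminaries}\label{sec:prelim}

We write $\Mn$ for the real $n\times n$ matrices, $e_i$ for the unit vectors and
$\mathbf 1$ for the vector of ones. Absolute values and inequalities are meant
entrywise, and $\sign$ takes values in $\{-1,0,1\}$. A matrix $G=(g_{ij})$ is
\emph{strictly diagonally dominant} if $|g_{ii}|>\sum_{j\ne i}|g_{ij}|$ for all
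$i$. We put
\[
\Imax\equiv\{\,i:\ |b_i|=\|b\|_\infty\,\}\,.
\]

A \emph{signature} is a matrix $S=\operatorname{diag}(s_1,\dots,s_n)$ with
$s_i=\pm1$. The signature $S_z$ of a vector $z$ has $s_i=1$ exactly when
$z_i\ge0$, so \eqref{ave} reads $(I-AS_z)z=b$. If $\|A\|_\infty<1$, then all
matrices $I-AS$ are invertible, and \eqref{ave} has exactly one solution because
$z\mapsto b+A|z|$ is a contraction.

\begin{definition}\label{def:adm}
We call $A\in\Mn$ \emph{admissible} if there is a matrix $M\ge|A|$ with
$\|M\|_\infty<1$ such that $G\equiv(I-M)^{-1}$ is strictly diagonally dominant.
\end{definition}

If $M\ge0$ and $\|M\|_\infty\le\alpha<1$, then $G=I+M+M^2+\cdots$ is nonnegative
and its row sums are at most $1/(1-\alpha)$. Hence $G$ is strictly diagonally
dominant as soon as
\begin{align}\label{test}
g_{ii}>\frac1{2(1-\alpha)}\qquad\text{for all } i\,.
\end{align}

\section{The unifying theorem}\label{sec:unify}

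Everything rests on the following estimate, in which $S$ need not be the signature
of $z$.

\begin{proposition}\label{prop:sign}
Let $A$ be admissible and let $(I-AS)z=b$ for some signature $S$. Then
$\sign(z_i)=\sign(b_i)$ for all $i\in\Imax$.
\end{proposition}

\begin{proof}
If $b=0$, then $z=0$. Otherwise divide $z$ and $b$ by $b_i$, so that
$b_i=1=\|b\|_\infty$, and suppose that $z_i\le0$. With $M$ and $G$ as in
Definition~\ref{def:adm}, the equation $z=b+ASz$ gives
\[
|z_j|\le1+(M|z|)_j\quad(j\ne i)\,,\qquad |z_i|=-z_i\le-1+(M|z|)_i\,.
\]
That is, $(I-M)|z|\le\mathbf 1-2e_i$. Multiplying by the $i$-th row of $G\ge0$
yields the contradiction
\[
|z_i|\ \le\ \sum_{j\ne i}g_{ij}-g_{ii}\ <\ 0\,.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $A\in\Mn$ has one of the following properties.
\begin{itemize}
\item[\textup{(1)}] $\|A\|_\infty<\frac12$.
\item[\textup{(2)}] $\|A\|_\infty\le\frac12$ and $A$ is irreducible.
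\item[\textup{(3)}] $\|A\|_\infty\le\frac23$ and $A$ is strictly diagonally dominant.
\item[\textup{(4a)}] $\|A\|_\infty<1$, $n=2$, and $|A|$ is symmetric.
\item[\textup{(4b)}] $\|A\|_\infty\le\frac35$ and $|A|$ is symmetric and tridiagonal.
\end{itemize}
Then $A$ is admissible. In particular, for every $b\in\R^n$ the solution $z$ of
\eqref{ave} satisfies $\sign(z_i)=\sign(b_i)$ for all $i\in\Imax$.
\end{theorem}

\begin{proof}
The last assertion follows from the first by Proposition~\ref{prop:sign} with
$S=S_z$. Admissibility is trivial for $n=1$, so let $n\ge2$. In every case but (4a)
we verify \eqref{test}.

(1): Take $M=|A|$ and $\alpha=\|A\|_\infty$. Then $g_{ii}\ge1>1/(2(1-\alpha))$.

(2): Take $M=|A|$ and $\alpha=\frac12$. By irreducibility $(M^k)_{ii}>0$ for some
$k\ge1$, so $g_{ii}>1$.

(3): Obtain $M$ by raising the diagonal of $|A|$ until all row sums equal
$\alpha=\frac23$. Diagonal dominance gives $m_{ii}>\frac13$, so
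$g_{ii}\ge\sum_{k\ge0}(m_{ii})^k>\frac32$.

(4a): Take $M=|A|$ and put $p=m_{12}=m_{21}$. Then $G$ is a nonzero multiple of
$\left[\begin{smallmatrix}1-m_{22}&p\\ p&1-m_{11}\end{smallmatrix}\right]$,
and $1-m_{jj}>p$ because $\|M\|_\infty<1$.

(4b): Obtain $M$ by raising the diagonal of $|A|$ until all row sums, and hence all
column sums, equal $\alpha=\frac35$. Fix $i$ and let $v_j=3^{-|j-i|}$. Then
$v^\intercal v<\frac54$, and $v_jv_l\ge\frac3{10}(v_j^2+v_l^2)$ whenever
$|j-l|\le1$. Summing with the weights $m_{jl}$ gives
$v^\intercal Mv\ge\frac9{25}v^\intercal v$, so
$v^\intercal(I-M)v<\frac{16}{25}\cdot\frac54=\frac45$. Since $I-M$ is symmetric
positive definite, the Cauchy--Schwarz inequality gives
$1=(e_i^\intercal v)^2\le g_{ii}\cdot v^\intercal(I-M)v$. Thus $g_{ii}>\frac54$.
\end{proof}

\begin{remark}
The key lemma of the earlier proofs \cite[Lem.~3.2]{RR20} is now a consequence. Let
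$A$ be admissible and $C=(I-A)^{-1}$. Proposition~\ref{prop:sign} with $S=I$,
$b_i=1$ and $b_j=-\sign(c_{ij})$ for $j\ne i$ gives $c_{ii}>\sum_{j\ne i}|c_{ij}|$.
\end{remark}

\section{Signed Gaussian elimination}\label{sec:sge}

Let $\|A\|_\infty<1$ and $(I-AS)z=b$. Solving the $i$-th equation for $z_i$ gives
\begin{align}\label{back}
z_i=\frac1{1-s_ia_{ii}}\Big(b_i+\sum_{l\ne i}a_{il}s_lz_l\Big)\,.
\end{align}
Let $\bar z$ and $\bar S$ arise from $z$ and $S$ by deleting the index $i$.
Substituting \eqref{back} into the other equations turns them into
\begin{align}\label{reduced}
(I-\bar A\bar S)\bar z=\bar b\,,
\end{align}
where, for $j,l\ne i$,
\[
\bar a_{jl}=a_{jl}+\frac{s_ia_{ji}a_{il}}{1-s_ia_{ii}}\,,\qquad
\bar b_j=b_j+\frac{s_ia_{ji}b_i}{1-s_ia_{ii}}\,.
\]
Note that $\bar A$ and $\bar b$ depend on $S$ only through $s_i$.

\begin{lemma}\label{lem:elim}
If $n\ge2$ and $A$ is admissible, then so is $\bar A$, for every $i$ and both
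values of $s_i$.
\end{lemma}

\begin{proof}
Let $M$ and $G$ be as in Definition~\ref{def:adm} and put
$\bar m_{jl}=m_{jl}+m_{ji}m_{il}/(1-m_{ii})$ for $j,l\ne i$. Then
$\bar M\ge|\bar A|$, and $\|\bar M\|_\infty\le\|M\|_\infty$ because
$\sum_{l\ne i}m_{il}<1-m_{ii}$. The matrix $I-\bar M$ is the Schur complement of
the $i$-th diagonal entry in $I-M$. By the block inversion formula, its inverse is
$G$ with row and column $i$ deleted, and this is still strictly diagonally dominant.
\end{proof}

The \emph{signed Gaussian elimination} (SGE) repeats the following round until no
variable is left. For every $i\in\Imax$ it sets $s_i=1$ if $b_i\ge0$ and $s_i=-1$
otherwise. It then eliminates these variables one after another, each time
replacing $(A,b)$ by $(\bar A,\bar b)$. After the last round it substitutes
backwards by \eqref{back}. In terms of the original data, the output is
$(I-AS)^{-1}b$, where $S$ collects the chosen signs. Treating all of $\Imax$ in one
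round follows \cite{RR20}. In \cite{Rad16} a round treats a single index of
$\Imax$, and the proof below covers both versions.

\begin{theorem}\label{thm:sge}
Let $A$ be admissible, for instance as in Theorem~\ref{thm:main}. Then for every
$b\in\R^n$ the SGE returns the unique solution $z$ of \eqref{ave}.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:sign}, the signs chosen in the first round are those of
$S_z$. By \eqref{reduced} with $S=S_z$, the remaining entries of $z$ solve the
reduced AVE, whose matrix is admissible by Lemma~\ref{lem:elim}. By induction all
chosen signs are those of $S_z$, and the output is $(I-AS_z)^{-1}b=z$.
\end{proof}

\begin{remark}
Unlike admissibility, the list (1)--(4) is not stable under elimination, although
the proofs in \cite{RR20} use this. For $i=1$ and $s_1=1$,
\[
A=\begin{bmatrix}0&1/4&0\\0&0&1/2\\1/4&-1/16&0\end{bmatrix}
\qquad\text{gives}\qquad
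\bar A=\begin{bmatrix}0&1/2\\0&0\end{bmatrix}.
\]
Here $A$ satisfies (2), while $\bar A$ satisfies none of the four conditions.
\end{remark}

\section{Full step Newton method}\label{sec:fn}

Starting from $z^0\in\R^n$, the \emph{full step Newton method} (FN) computes
\begin{align}\label{newton}
z^{k+1}=(I-AS_k)^{-1}b\,,\qquad S_k\equiv S_{z^k}\,.
\end{align}

\begin{theorem}\label{thm:fn}
Let $A$ be admissible, for instance as in Theorem~\ref{thm:main}. Then for all
$b,z^0\in\R^n$ the iteration \eqref{newton} reaches the unique solution of
\eqref{ave} after at most $n+1$ steps.
\end{theorem}

\begin{proof}
We show by induction on $n$ that $S_k$ is constant for $k\ge n$. This suffices,
since $S_{n+1}=S_n$ gives $(I-AS_{n+1})z^{n+1}=b$, which is \eqref{ave}.

Fix $i\in\Imax$. By Proposition~\ref{prop:sign} we have $\sign(z^k_i)=\sign(b_i)$
for all $k\ge1$, so $S_1,S_2,\dots$ share their $i$-th sign $s_i$. This settles
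$n=1$. For $n\ge2$, form $\bar A$ and $\bar b$ with this sign. By \eqref{reduced},
\[
(I-\bar A\bar S_k)\bar z^{k+1}=\bar b\qquad\text{for all }k\ge1\,.
\]
Thus $\bar z^1,\bar z^2,\dots$ is the FN sequence of the reduced AVE with starting
vector $\bar z^1$. By Lemma~\ref{lem:elim} and the induction hypothesis, $\bar S_k$
is constant for $k\ge1+(n-1)$, and hence so is $S_k$.
\end{proof}

\section{Limits of both solvers}\label{sec:limits}

A single matrix shows that (4a) and (4b) cannot be replaced by condition (4).

\begin{proposition}\label{prop:false}
For every $n\ge3$ there is a matrix in $\Mn$ satisfying \textup{(4)} for which,
with suitable right hand sides, the sign statement of Theorem~\ref{thm:main} fails,
the SGE returns a wrong vector, and the FN method has a cycle of length three.
\end{proposition}

\begin{proof}
It is enough to treat $n=3$, since the data can be padded with zeros. Let
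\[
A=\frac49\begin{bmatrix}1&-1&0\\-1&0&1\\0&1&1\end{bmatrix}.
\]
This matrix is symmetric, tridiagonal and invertible, with $\|A\|_\infty=\frac89$.
For
\[
z=(-1,22,32)^\intercal\qquad\text{we get}\qquad
b=z-A|z|=\tfrac19(75,74,72)^\intercal\,.
\]
So $\Imax=\{1\}$, but $z_1<0<b_1$. The SGE chooses a signature $S$ with $s_1=1$.
If its output $(I-AS)^{-1}b$ were $z$, then $ASz=A|z|$ and hence $Sz=|z|$, which
fails in the first entry.

Now take $b=\frac19(-2,3,-3)^\intercal$. A Newton step from a vector with signs
$(s_1,s_2,s_3)$ leads to the solution $y$ of
\[
\begin{bmatrix}9-4s_1&4s_2&0\\4s_1&9&-4s_3\\0&-4s_2&9-4s_3\end{bmatrix}y
=\begin{bmatrix}-2\\3\\-3\end{bmatrix}.
\]
Substitution confirms the following table, which exhibits the cycle.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
(s_1,s_2,s_3)&y^\intercal&\text{signs of }y\\\hline
(-,+,+)&\frac1{457}(-70,\,-1,\,-275)&(-,-,-)\\
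(-,-,-)&\frac1{1105}(2,\,559,\,-427)&(+,+,-)\\
(+,+,-)&\frac1{457}(-470,\,359,\,5)&(-,+,+)
\end{array}
\]
\end{proof}

The first example also refutes the tridiagonal case of \cite[Thm.~3.1]{Rad16}. The
induction for (4) in \cite{RR20} assumes that the offending index is the first and
that $|z_j|$ is maximal at the last index but one. In general this cannot be
arranged without destroying the tridiagonal form, as the example shows.

Finally, no bound larger than the one in (4b) works in all dimensions.

\begin{proposition}
For every $\alpha\in(\frac35,1)$ there is a symmetric tridiagonal matrix $A$ with
$\|A\|_\infty=\alpha$ for which the sign statement of Theorem~\ref{thm:main} fails.
\end{proposition}

\begin{proof}
Use the indices $-N,\dots,N$. Let $A$ have the entry $-\alpha/2$ on the sub- and
superdiagonal and at both ends of the diagonal, and zeros elsewhere. For
$z_j=3^{-|j|}-1$, the vector $b=z-A|z|$ has $b_0=2\alpha/3$ and
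\begin{align*}
|b_j|&=1-\alpha+3^{-|j|}\Big(\frac{5\alpha}3-1\Big)\le\frac23-\frac{4\alpha}9
\qquad(0<|j|<N)\,,\\
|b_{\pm N}|&=1-\alpha+3^{-N}(2\alpha-1)\,.
\end{align*}
As $\alpha>\frac35$, all these values are smaller than $2\alpha/3$ when $N$ is
large. Then $\Imax=\{0\}$, but $z_0=0<b_0$. By continuity, decreasing $z_0$
slightly even gives $z_0<0<b_0$ with the same $\Imax$.
\end{proof}

\end{document}
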